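# The Price of Unknown Labels in Clustering Sparsely Sampled Time Series via Mixture Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider time series from a finite mixture of Gaussian processes. Each is read with Gaussian noise at $N$ independent, identically distributed times, with $N$ and the times independent of the series. We determine how much worse clustering must be than the Bayes rule, which knows the mixture. No separation of the components or lower bound on their weights is assumed, and their number is unknown.

If $M$ is the largest value of $N$, the error of a penalized likelihood estimator is at most an absolute constant times $1/\mathbb E\min\{1,(M-N)/\sqrt M\}$ times the Bayes error, plus an explicit estimation term. This also holds under finite-range spatial dependence. Without random effects and with known noise level, the factor becomes $1/\mathbb P(N<M)$. For uniform times, both factors are asymptotically minimax, up to absolute constants, over sufficiently rich classes of spline mixtures with polynomially bounded parameters. In particular, when $N$ is constant, every method fails on some mixture with arbitrarily small Bayes error. Computational efficiency is not claimed.

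# 1 Introduction

Whole-brain calcium imaging yields millions of spatially correlated time series, which one would like to sort into groups with similar activity. Nguyen et al. [1] model such series as noisy B-spline curves whose coefficients follow a Gaussian mixture model (GMM). The model is close to that of [2], which was designed for curves with only a few readings each.

Sparse and irregular sampling is one of the two obstacles named in [1], but the consistency theorem for the likelihood given there assumes a common set of times. When every series has its own times, a new problem appears. Groups found at one set of times must be matched with groups found at another, and the data may not determine the matching. This leaves a basic question. If someone who knew the mixture could classify the series accurately, can they be clustered accurately without that knowledge?

Estimation procedures for mixtures of Gaussian processes are given in [2] and [3]. For complete data, GMMs are identifiable [4], although estimating $k$ components can require a sample that is exponential in $k$ [5]. Guarantees for smaller samples usually assume separated means; see [6], [7] and [8]. Separation also governs the results of [9] on missing entries and of [10] on batches of regressions. In [11], it was suggested that the Bayes error, rather than separation, may determine the difficulty of learning a GMM. Supporting results were proved there for fully observed spherical components with random centers.

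The number of readings per subject has been studied through identifiability. In [12], $2k-1$ conditionally independent readings are shown to identify any mixture of $k$ distributions. In [13], generic noiseless subspaces are recovered from one more entry per vector than their dimension.

In this article, we answer the question for every distribution of the number of readings that has a finite second moment. The constants do not depend on the number of components, their weights, their means or their covariances. The answer depends on how much the number of readings varies between series. To our knowledge, no such characterization was previously available. The proof combines a dimension-free rigidity property of Gaussian densities with a version of Harris's correlation inequality for samples of fixed size.

Section 2 gives the model and a uniqueness theorem for clusterings. Section 3 gives the estimator and the minimax theorem. Section 4 works through several designs, and Section 5 concludes. The proofs are in the Appendix.

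# 2 Statistical Model

A *mixture* $\theta$ consists of a number $k$, weights $\pi_c>0$ summing to one, measurable mean functions $\mu_c$ and covariance kernels $K_c$ on $[0,1]$, and a noise level $\sigma>0$. A series has label $C=c$ with probability $\pi_c$. Independently, a count $N$ is drawn, followed by independent times $T=(t_1,\dots,t_N)$ from a distribution $\nu$. The vector of readings satisfies
$$
Z\mid (C=c,\,T)\ \sim\ \mathcal N\big(\mu_c(T),\,K_c(T,T)+\sigma^2\mathbf I\big).
$$
We observe $O=(T,Z)$. The mixture is called *white* if every $K_c$ vanishes and $\sigma=1$.

A *spline mixture* has $\mu_c(t)=\boldsymbol x(t)^\top\boldsymbol b_c$ and $K_c(s,t)=\boldsymbol x(s)^\top\mathbf V_c\boldsymbol x(t)$. Here $\boldsymbol x$ lists the $d$ cubic B-splines on equally spaced knots, and $\mathbf V_c$ is positive semidefinite. This is the model of [1], with singular $\mathbf V_c$ allowed.

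Throughout, $\lesssim$ denotes inequality up to an absolute constant.

## 2.1 Clustering via the Mixture

Let $f_c(z\mid T)$ be $\pi_c$ times the Gaussian density above, and let $f_\theta=\sum_cf_c$. The Bayes rule and its conditional error are
$$
a_\theta(O)=\arg\max_cf_c(Z\mid T),\qquad e_\theta(O)=1-\frac{\max_cf_c(Z\mid T)}{f_\theta(Z\mid T)}.
$$
The Bayes error is $\varepsilon(\theta)=\mathbb E_\theta e_\theta(O)$. The clustering risk of a rule $a$ with values in $\mathbb N$ is
$$
R_\theta(a)=\inf_\rho\mathbb P_\theta\{a(O)\ne\rho(C)\},
$$
where $\rho$ ranges over injections $\{1,\dots,k\}\to\mathbb N$. Both splitting and merging count as errors, and $R_\theta(a)\ge\varepsilon(\theta)$.

Write $H^2(\theta,\theta')=\mathbb E_T\int(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2\,dz$ for the squared Hellinger distance between the laws of one unlabeled series.

## 2.2 Uniqueness of the Clustering

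For an integer $M\ge1$, define
$$
\kappa_M=\mathbb E\min\Big\{1,\frac{(M-N)_+}{\sqrt M}\Big\},\qquad \kappa^0_M=\mathbb P(N<M).
$$

**Theorem 1.** *Let $0<w\le\mathbb P(N\ge M)$ and $\kappa_M>0$. Any two mixtures $\theta$ and $\theta'$, with any numbers of components, satisfy*
$$
R_\theta(a_{\theta'})\lesssim\frac1{\kappa_M}\Big\{\varepsilon(\theta)+\varepsilon(\theta')+\frac{H^2(\theta,\theta')}{w}\Big\}.
$$
*If both are white, $\kappa_M$ may be replaced by $\kappa_M^0$.*

Thus two mixtures that both classify confidently, and that generate similar unlabeled data, must define nearly the same groups. The proof first matches components at each fixed set of times. It then shows that one matching serves for most sets of times.

*Remark* 1. The mixtures need not be identifiable. Their means may cross or coincide on intervals, and components may differ only in covariance.

# 3 Penalized Likelihood Clustering

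Let $(C_i,O_i)$, $i=1,\dots,n$, each follow a mixture $\theta_0$. Assume that the indices can be split into $\chi$ classes, within each of which the pairs are mutually independent. Independent data have $\chi=1$. A $D$-dependent field of voxels in $\mathbb Z^3$ permits $\chi=(D+1)^3$.

## 3.1 Estimation and Model Selection

Let $\Theta$ be a countable set of mixtures, with complexities $\Lambda(\theta)$ satisfying $\sum_\theta e^{-\Lambda(\theta)}\le1$. Define
$$
\hat\theta=\arg\max_{\theta\in\Theta}\ \sum_{i=1}^n\big\{\log f_\theta(Z_i\mid T_i)-w\,e_\theta(O_i)\big\}-4\chi\Lambda(\theta).\tag{1}
$$
The term $e_\theta$ penalizes uncertain allocations, in the spirit of the integrated completed likelihood [14]. Put
$$
\delta_n=\inf_{\theta\in\Theta}\Big\{\mathrm{KL}(\theta_0,\theta)+\frac{\chi\Lambda(\theta)}n\Big\},
$$
where KL is the Kullback–Leibler divergence between the laws of $(C,O)$. For $\chi=1$, this is the index of resolvability [15] of the labeled problem.

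**Theorem 2.** *Let $0<w\le\mathbb P(N\ge M)$ and $\kappa_M>0$. For every mixture $\theta_0$, the maximum in (1) is almost surely attained, and*
$$
\mathbb E\,R_{\theta_0}(a_{\hat\theta})\lesssim\frac1{\kappa_M}\Big\{\varepsilon(\theta_0)+\frac{\delta_n}w\Big\}.
$$
*The same bound holds for the expected proportion of the $n$ observed series that are misallocated, up to relabeling. If $\theta_0$ and all members of $\Theta$ are white, $\kappa_M$ may be replaced by $\kappa_M^0$.*

**Corollary 1.** *There is one choice of $(\Theta,\Lambda)$ with the following property. Let $\theta_0$ be a spline mixture with $k$ components and $d$ basis functions. If $B\ge2$ bounds $\sigma$, $1/\sigma$, $\mathbb EN^2$ and the absolute entries of every $\boldsymbol b_c$ and $\mathbf V_c$, then*
$$
\delta_n\lesssim\frac{\chi kd^2\log(nkdB)}n.
$$
*For white spline mixtures, there is a white $\Theta$ for which $d^2$ is replaced by $d$.*

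Neither $k$ nor $d$ needs to be known. The estimation term is nearly linear in the number of parameters.

## 3.2 Minimax Risk

Let $M^*$ be the largest value that $N$ takes with positive probability. Set $\kappa_*=\kappa_{M^*}$ and $\kappa_*^0=\kappa^0_{M^*}$. If $N$ is unbounded, set both equal to one.

Let $\mathcal G_n$ consist of the spline mixtures with at most $k$ components, at most $d$ basis functions, $\sigma=1$, parameter entries bounded by $n^3$, and Bayes error at most $\epsilon$. Define
$$
\mathcal R_n=\inf_{\hat a}\sup_{\theta\in\mathcal G_n}\mathbb E_\theta R_\theta(\hat a),
$$
where $\hat a$ is any rule constructed from $n$ independent unlabeled series. Define $\mathcal R_n^0$ in the same way for the white members of $\mathcal G_n$.

**Theorem 3.** *Let $\nu$ be uniform, $0<\mathbb EN^2<\infty$ and $0<\epsilon\le1/2$. For all sufficiently large $k$ and $d$, depending on $\epsilon$ and the law of $N$,*
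$$
\min\Big\{1,\frac\epsilon{\kappa_*}\Big\}\lesssim\liminf_{n\to\infty}\mathcal R_n\le\limsup_{n\to\infty}\mathcal R_n\lesssim\min\Big\{1,\frac\epsilon{\kappa_*}\Big\},
$$
*with $\epsilon/0=\infty$. The same holds for $\mathcal R_n^0$ with $\kappa_*^0$. For $\mathcal R_n$, any $k\ge3$ suffices. If $N$ is constant, both lower limits tend to one as $k,d\to\infty$.*

The price of not knowing the labels is therefore $1/\kappa_*$ in general and $1/\kappa_*^0$ for white mixtures.

*Remark* 2. The two prices can differ by a factor of $\sqrt{M^*}$. The mixtures that force this factor have random effects whose variance grows with $n$. The failure for constant $N$ needs no such growth: it occurs among fixed white mixtures with exactly the same observable law.

# 4 Example Designs

**Poisson counts.** Let $N$ be Poisson with mean $\lambda\ge1$, and take $M=\lceil\lambda\rceil$. Both $\kappa_M$ and $\mathbb P(N\ge M)$ are bounded away from zero, by the central limit theorem when $\lambda$ is large. The risk is then $\lesssim\varepsilon(\theta_0)+\delta_n$.

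**Nearly constant counts.** Let $N$ equal $M-r$ or $M$ with equal probability, where $1\le r\le M$. The price is of order $\max\{1,\sqrt M/r\}$ in general, and of constant order for white mixtures.

**Constant counts.** If every series has $M$ readings, a small Bayes error from $M$ readings guarantees nothing. However, we may delete $r$ readings from each series independently with probability $1/2$. Writing $\varepsilon_s$ for the Bayes error from $s$ readings, Theorem 2 gives risk
$$
\lesssim\max\{1,\sqrt M/r\}\,(\varepsilon_{M-r}+\delta_n).
$$
For white mixtures it gives $\lesssim\varepsilon_{M-1}+\delta_n$. In that case, one extra reading per series replaces knowledge of the labels, up to an absolute constant.

# 5 Conclusions

For Gaussian process mixtures read at independent random times, we have bounded the clustering risk by the Bayes error times an explicit function of the sampling design, plus an estimation term. This function is minimax optimal up to absolute constants in the setting of Theorem 3.

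The constants in the proofs are large, and we do not claim that the estimation term is optimal. The results concern the global maximizer of (1). They do not cover the fast two-stage algorithm of [1], and we do not know whether a polynomial-time method attains the same bounds.

# Appendix

Write $\mathbb P_s$ and $\mathbb E_s$ for probability and expectation with exactly $s$ independent times. Since $p\le2q+2(\sqrt p-\sqrt q)^2$, any laws $P,Q$ and any function $0\le g\le1$ satisfy
$$
\mathbb E_Pg\le2\mathbb E_Qg+2H^2(P,Q).\tag{2}
$$

## Rigidity of Gaussian Components

Fix $\eta=10^{-5}$. Let $(Q_l)$ be finitely many polynomials of degree at most two on a Euclidean space. Call a point *$l$-good* if $|Q_l|\le\eta$ there and $Q_{l'}<-1$ for every $l'\ne l$. Call it *bad* if it is $l$-good for no $l$.

**Lemma 1.** *If a Gaussian vector is bad with probability $b$, then for some $l$ it is $l$-good with probability at least $1-4b$.*

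*Proof.* We restrict the polynomials to a random ellipse, a device used in [16]. After an affine substitution, the vector is standard. Let $X,X'$ be independent copies, and put $X_\omega=X\cos\omega+X'\sin\omega$.

Suppose that $X$ is $l$-good and $X'$ is $l'$-good, with $l'\ne l$. The function $q(\omega)=Q_l(X_\omega)$ is a trigonometric polynomial of degree at most two. It has $|q(0)|\le\eta$ and $q(\pi/2)<-1$. Let $L\in(0,\pi/2)$ be the first angle at which $|q|=1$. For $\omega\in[0,L]$, the point $X_\omega$ is bad whenever $|q(\omega)|>\eta$.

The set $\{\omega\in[0,L]:|q(\omega)|\le\eta\}$ has length less than $L/2$. Otherwise it would contain five points $\omega_j$ at mutual distance at least $L/8$. Since $\sin(L/16)\ge L/17$, trigonometric interpolation would give
$$
1=|q(L)|=\Big|\sum_jq(\omega_j)\prod_{h\ne j}\frac{\sin((L-\omega_h)/2)}{\sin((\omega_j-\omega_h)/2)}\Big|\le5\eta\,(17/2)^4<1.
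$$
Hence $X_\omega$ is bad on more than half of $[0,L]$.

The maximal ergodic inequality [17] states that, for a measure-preserving flow and $g\ge0$, some forward time average of $g$ exceeds $y$ with probability at most $\mathbb Eg/y$. Rotation of $(X,X')$ is such a flow, so the situation above has probability at most $2b$. With probability at least $1-4b$, therefore, $X$ and $X'$ are good with the same index. Thus $\sum_l\mathbb P(l\text{-good})^2\ge1-4b$, which implies the claim. $\square$

## A Correlation Inequality

Call a measurable family of finite tuples of times *hereditary* if it is closed under permuting and deleting entries. Harris's inequality [18] says that hereditary events are positively correlated when points are included independently. This fails for samples of fixed size. The next lemma bounds the failure.

**Lemma 2.** *Let $D,D'$ be hereditary, and put $G_s=\mathbb P_s(D)+\mathbb P_s(D')$. For $s\ge1$,*
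$$
\mathbb P_s(D)\,\mathbb P_s(D')\le\mathbb P_s(D\cap D')+\frac{\sqrt s}2\,(G_{s-1}-G_s).
$$

*Proof.* Reveal $t_1,\dots,t_s$ in order. Let $\xi_i$ and $\xi_i'$ be the Doob martingale differences of $\mathbb I_D$ and $\mathbb I_{D'}$. The covariance of these indicators is $\sum_i\mathbb E\,\xi_i\xi_i'$.

Condition on $t_{<i}$. For $h\ge i$, the variables $\mathbb E[\mathbb I_D\mid t_{<i},t_h]-\mathbb E[\mathbb I_D\mid t_{<i}]$ are projections of the centered indicator onto mutually orthogonal subspaces. By symmetry, each has the conditional law of $\xi_i$. Bessel's inequality gives $\mathbb E[\xi_i^2\mid t_{<i}]\le1/(4(s-i+1))$. Since $\xi_i$ is conditionally centered,
$$
\mathbb E[(\xi_i)_-\mid t_{<i}]\le\frac1{4\sqrt{s-i+1}}.
$$

Let $T^{(i)}$ be $T$ with $t_i$ deleted. Heredity gives $\mathbb I_D(T)\le\mathbb I_D(T^{(i)})$, and hence
$$
\xi_i\le J_i:=\mathbb E[\mathbb I_D(T^{(i)})-\mathbb I_D(T)\mid t_{<i}].
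$$
Here $J_i\ge0$ and $\mathbb EJ_i=\mathbb P_{s-1}(D)-\mathbb P_s(D)$. The same statements hold for $D'$, with $J_i'$. Since $-\xi_i\xi_i'\le J_i(\xi_i')_-+J_i'(\xi_i)_-$, we obtain
$$
-\mathbb E\,\xi_i\xi_i'\le\frac{G_{s-1}-G_s}{4\sqrt{s-i+1}}.
$$
Summing over $i$ proves the lemma. $\square$

**Lemma 3.** *Let $(D_l)$ be finitely many hereditary families, and let $0\le s<M$. Suppose that $s$ random times belong to two or more families with probability at most $\alpha$. Suppose that $M$ random times belong to none with probability at most $v$. Then $u=1-\max_l\mathbb P_M(D_l)$ satisfies*
$$
\min\Big\{1,\frac{M-s}{\sqrt M}\Big\}\,u\le6(\alpha+v).
$$

*Proof.* Color the indices by independent fair coins. Let $D$ and $D'$ be the unions of the families of each color. Then $G_s\le1+\alpha$ and $G_M\ge1-v$. Probabilities of hereditary events decrease with the number of times. Averaging Lemma 2 over the sizes $s+1,\dots,M$ therefore gives
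$$
\mathbb P_M(D)\,\mathbb P_M(D')\le\alpha+\frac{\sqrt M(\alpha+v)}{2(M-s)}.
$$
Let $p_l$ be the probability that $l$ is the smallest index whose family contains the $M$ times. Averaged over colorings, the left side is at least
$$
\frac14\sum_{l\ne l'}p_lp_{l'}\ge\frac{(1-v)^2-\max_lp_l}4\ge\frac{u-2v}4.
$$
Rearranging proves the claim. $\square$

## Additive Discrepancies

For white mixtures, discrepancies add over readings. This removes the factor $\sqrt M$.

**Lemma 4.** *Let $(g_l)$ be finitely many nonnegative measurable functions, and put $S_l(T)=\sum_ig_l(t_i)$. Suppose that*
$$
\mathbb P_{M-1}(S_l\le101\text{ for two or more }l)\le\alpha,\qquad\mathbb P_M(S_l>1\text{ for all }l)\le v.
$$
*Then $\max_l\mathbb P_M(S_l\le1)\ge1-20(\alpha+101v)$.*

*Proof.* We may assume $\alpha\le1/3$. Call $l$ *regular* if $\nu(g_l>1)\le0.01$. Consider the event that exactly one index has $S_l\le101$ on the first $M-1$ times, and that it is not regular. Given this event, the last time makes every $S_l$ exceed one with probability at least $0.01$. The event thus has probability at most $100v$.

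Let $E$ be the set of $M$-tuples for which either no regular index has $S_l\le1$, or two indices have $S_l\le101$. It follows that $\mathbb P_M(E)\le\alpha+101v$. By Doob's inequality, outside an event of probability at most $20\,\mathbb P_M(E)$,
$$
\mathbb P(E\mid t_1,\dots,t_i)\le1/20\quad\text{for all }0\le i\le M.\tag{3}
$$
Fix $T$ satisfying (3). Then $T\notin E$, so some regular $l$ has $S_l(T)\le1$. We claim that $\mathbb P_M(S_l\le1)>2/3$. At most one index has this property, since $\alpha\le1/3$. The claim therefore proves the lemma.

Suppose that the claim fails. Let $s\le M$ be smallest with $\mathbb P_s(S_l>1)\ge1/3$. Call a time *large* if $g_l>1$ there. Minimality and regularity give
$$
\mathbb P_s(S_l\le2\text{ and no time is large})\ge\tfrac23\cdot0.99=0.66.\tag{4}
$$
In particular, $s\,\nu(g_l>1)\le-\log0.66<1/2$.

Form $T'$ by resampling the last $s$ times of $T$. Form $T''$ by replacing each large time among these with an independent draw from $\nu(\cdot\mid g_l\le1)$. The last $s$ times of $T''$ are independent draws from this conditional law. By (3) and (4),
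$$
\mathbb P(T''\in E)\le0.05/0.66<0.08.
$$

On the other hand, with probability at least $1/3-1/20$, we have $S_l(T')>1$ and $T'\notin E$. A regular $l'\ne l$ then has $S_{l'}(T')\le1$. We discard three events.

- More than 50 times are replaced. This has probability at most $0.01$.
- The index $l'$ exists and some replacement has $g_{l'}>1$. This has probability at most $\frac12\cdot\frac{0.01}{0.99}<0.01$.
- The sum $X$ of $g_l$ over the last $s$ times of $T''$ exceeds 100. Here $\operatorname{var}X\le\mathbb EX$, and $\mathbb P(X\le2)\ge0.66$ by (4). Chebyshev's inequality forces $\mathbb EX<5$, so this event has probability at most $0.05$.

What remains has probability above $0.2$. On it, $S_l(T'')\le101$ and $S_{l'}(T'')\le51$, so $T''\in E$. This is a contradiction. $\square$

## Proof of Theorem 1

Write $f=\sum_cf_c$ and $f'=\sum_lf_l'$ for the two mixtures. Let $\kappa$ denote $\kappa_M$, or $\kappa_M^0$ in the white case. For exactly $s$ readings, let $\bar\varepsilon_s$ be the sum of the two Bayes errors, and let $H_s^2$ be the squared Hellinger distance. The former decreases in $s$ and the latter increases. Put $\bar\varepsilon=\varepsilon(\theta)+\varepsilon(\theta')$ and $\Delta=(\bar\varepsilon+H^2/w)/\kappa$. Then
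$$
H_M^2\le H^2/w,\qquad\kappa\,\bar\varepsilon_M\le\mathbb P(N<M)\,\bar\varepsilon_M\le\bar\varepsilon.\tag{5}
$$

**Step 1: matching at fixed times.** Given $c$ and $T$, the functions $Q_l=\log(f_l'/f_c)$ are quadratic in $z$. Let $b_c(T)$ be the probability that $Z$ is bad, given $C=c$ and $T$. By Lemma 1, some index $l_c(T)$ is such that $Z$ is $l_c(T)$-good with probability at least $1-4b_c(T)$. We take the first index maximizing this probability. At every $l$-good point, $a_{\theta'}=l$.

Put $\tau=\eta/10$. A series is good for its own cluster if
$$
f_C\ge(1-\tau)f,\qquad\big|\sqrt{f'/f}-1\big|\le\tau,\qquad\max_lf_l'\ge(1-\tau)f'.
$$
We have $\mathbb E_s(1-f_C/f)=\mathbb E_s\{1-\sum_c(f_c/f)^2\}\le2\bar\varepsilon_s$. By Markov's inequality and (2), the three conditions fail with probabilities at most $2\bar\varepsilon_s/\tau$, $H_s^2/\tau^2$ and $2\bar\varepsilon_s/\tau+2H_s^2$. Hence
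$$
\sum_c\pi_c\,\mathbb E_sb_c\lesssim\bar\varepsilon_s+H_s^2.\tag{6}
$$

**Step 2: a hereditary notion of fit.** In the general case, say that $l$ *fits* $c$ at $T$ if
$$
\int\min(f_c,f_l')\,dz\ge2\pi_c/3.
$$
In the white case, say instead that $l$ fits $c$ if $\pi_l'\ge\pi_c/e$ and $S_l(T)\le101$, where $g_l=(\mu_l'-\mu_c)^2$. Both notions are hereditary. For the first, this holds because marginalization cannot decrease the overlap of two measures.

If $b_c(T)\le1/20$, then $l=l_c(T)$ fits. In the general case, the overlap is at least $0.8e^{-\eta}\pi_c$. In the white case, $Q_l$ is Gaussian with mean $\log(\pi_l'/\pi_c)-S_l/2$ and variance $S_l$. It lies in $[-\eta,\eta]$ with probability at least $0.8$. This forces $\pi_l'\ge e^{-\eta}\pi_c$, and even $S_l\le1$.

If distinct $l$ and $l'$ both fit, then
$$
\int\min(f_c,f_l',f_{l'}')\,dz\gtrsim\pi_c.
$$
In the general case, the integral is at least $(2/3+2/3-1)\pi_c$. In the white case, project the noise onto the span of the two mean differences. The projection has norm at most one with probability at least $1-e^{-1/2}$. On that event, $Q_l$ and $Q_{l'}$ are at least $-1-\sqrt{101}-101/2$.

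Let $f'_{(2)}$ be the second largest of the $f_l'$, or zero if there is only one. Pointwise,
$$
\sum_c\min(f_c,f'_{(2)})\le(f-\max_cf_c)+(f'-\max_lf_l').
$$
Consequently $\alpha_{c,s}=\mathbb P_s(\text{two or more indices fit }c)$ satisfies
$$
\sum_c\pi_c\,\alpha_{c,s}\lesssim\bar\varepsilon_s.\tag{7}
$$

**Step 3: one matching for most times.** Let $\rho(c)$ maximize $\mathbb P_M(l\text{ fits }c)$, and write the maximum as $1-u_c$. Put $v_c=\mathbb P_M(b_c>1/20)\le20\,\mathbb E_Mb_c$. For every $s<M$, Lemma 3 gives
$$
\min\{1,(M-s)/\sqrt M\}\,u_c\lesssim\alpha_{c,s}+v_c.
$$
In the white case, apply Lemma 4 to the indices with $\pi_l'\ge\pi_c/e$. It gives $u_c\lesssim\alpha_{c,M-1}+v_c\le\alpha_{c,s}+v_c$. If there is no such index, then $v_c=1$ and this bound is trivial.

Multiply by $\pi_c\mathbb P(N=s)$ and sum over $c$ and $s<M$. By (5)–(7), in both cases,
$$
\sum_c\pi_cu_c\lesssim\Delta.
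$$

Now let $s$ be arbitrary. Realize $T_s$ and $T_M$ as initial segments of one sequence of independent times. Suppose that $\rho(c)$ fits at $T_M$, that $b_c(T_s)\le1/20$, and that at most one index fits at $T_{\min(s,M)}$. Heredity then gives $l_c(T_s)=\rho(c)$. Hence
$$
\mathbb P_s\{a_{\theta'}(O)\ne\rho(c)\mid C=c\}\le u_c+\alpha_{c,s}+\alpha_{c,M}+24\,\mathbb E_sb_c.
$$
Averaging over $c$ and $N$, and using (5)–(7) again, yields
$$
\mathbb P_\theta\{a_{\theta'}(O)\ne\rho(C)\}\lesssim\Delta.\tag{8}
$$

**Step 4: injectivity.** Exchange the two mixtures in (8). This gives a map $\rho'$ with $\mathbb P_{\theta'}\{a_\theta\ne\rho'(C)\}\lesssim\Delta$. Since $\varepsilon(\theta')\le\Delta$, we have $\mathbb P_{\theta'}\{a_\theta\ne\rho'(a_{\theta'})\}\lesssim\Delta$. By (2), the same bound holds under $\theta$. Combining it with (8) and $\varepsilon(\theta)\le\Delta$ gives
$$
\mathbb P_\theta\{\rho'(\rho(C))\ne C\}\lesssim\Delta.
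$$
The map $\rho$ is injective on $\{c:\rho'(\rho(c))=c\}$. Sending the other clusters to distinct unused integers completes the proof. $\square$

## Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* We use the resolvability argument that originates in [15]. Dependence is handled by Hölder's inequality, as in [19].

Put $\tilde f_\theta=f_\theta\exp(-we_\theta)$ and $\mathcal A_\theta=\int(f_{\theta_0}\tilde f_\theta)^{1/2}$, where integrals now include the average over $T$. Then
$$
2(1-\mathcal A_\theta)=\int\big(f_{\theta_0}^{1/2}-\tilde f_\theta^{1/2}\big)^2+\Big(1-\int\tilde f_\theta\Big).
$$
The last bracket is at least $w\varepsilon(\theta)/2$. It is also at least $\int(f_\theta^{1/2}-\tilde f_\theta^{1/2})^2$. Therefore
$$
H^2(\theta_0,\theta)+w\varepsilon(\theta)\le8(1-\mathcal A_\theta)\le-8\log\mathcal A_\theta.\tag{9}
$$

Let $L_\theta=\sum_i\log(\tilde f_\theta/f_{\theta_0})(O_i)$, so that $\hat\theta$ maximizes $L_\theta-4\chi\Lambda(\theta)$. Hölder's inequality over the $\chi$ classes gives $\mathbb E\exp\{L_\theta/(2\chi)\}\le\mathcal A_\theta^{n/\chi}$. Thus
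$$
\mathbb E\sum_{\theta\in\Theta}\exp\Big\{\frac{L_\theta}{2\chi}-\frac n\chi\log\mathcal A_\theta-\Lambda(\theta)\Big\}\le1.
$$
The series is almost surely finite. Only finitely many values of the criterion exceed any given level, so its maximum is attained.

Keep only the term $\hat\theta$, apply Jensen's inequality, and compare the criterion with its value at a fixed $\theta$. This gives
$$
\mathbb E\Big[-2\log\mathcal A_{\hat\theta}+\frac{2\chi\Lambda(\hat\theta)}n\Big]\le\mathrm{KL}(\theta_0,\theta)+w\,\mathbb E_{\theta_0}e_\theta+\frac{4\chi\Lambda(\theta)}n.
$$
Apply (2) to $e_\theta$, and then to the event $\{a_{\theta_0}(O)\ne C\}$. Since $H^2\le\mathrm{KL}$, we obtain
$$
\mathbb E_{\theta_0}e_\theta\le2\varepsilon(\theta)+2\,\mathrm{KL}\le4\varepsilon(\theta_0)+6\,\mathrm{KL}.
$$
Together with (9), this shows that
$$
\mathbb E\Big[H^2(\theta_0,\hat\theta)+w\varepsilon(\hat\theta)+\frac{\chi\Lambda(\hat\theta)}n\Big]\lesssim w\varepsilon(\theta_0)+\delta_n.\tag{10}
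$$
Theorem 1 now gives the risk bound.

For the observed series, write $R(\theta)=R_{\theta_0}(a_\theta)$. Let $\hat R(\theta)$ be the sample error under an injection attaining $R(\theta)$. Hölder's inequality and $e-1\le2$ give $\mathbb E\exp\{(n/\chi)(\hat R(\theta)-2R(\theta))\}\le1$. The same summation and Jensen argument yields
$$
\mathbb E\hat R(\hat\theta)\le2\,\mathbb ER(\hat\theta)+\chi\,\mathbb E\Lambda(\hat\theta)/n,
$$
and (10) bounds the last term. $\square$

*Proof of Corollary 1.* Describe a spline mixture by a finite list of integers. The list contains $k$, $d$, a denominator $J$, positive unnormalized weights, and the numerators of $\sigma$, of each $\boldsymbol b_c$, and of matrices $\mathbf L_c$ with $\mathbf V_c=\mathbf L_c\mathbf L_c^\top$. Let $\Lambda$ be the sum of $3\log(2+|z|)$ over the entries $z$ of the list. Since $\sum_{z\in\mathbb Z}(2+|z|)^{-3}<1/2$, we have $\sum e^{-\Lambda}\le1$.

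Take $J=\lceil(nkdB)^{10}\rceil$. Round the true $\pi_c$, $\sigma$, $\boldsymbol b_c$ and $\mathbf V_c^{1/2}$ upward to multiples of $1/J$, and renormalize the weights. The weights contribute at most $k/J$ to KL. B-splines are nonnegative and sum to one. The means of the readings therefore change by at most $1/J$, and their covariances by at most $6dB/J$, entrywise.

For covariance matrices $\Sigma,\Sigma'\succeq B^{-2}\mathbf I$, the Gaussian divergence is at most
$$
\tfrac12B^2\|\mu-\mu'\|^2+\tfrac12B^4\|\Sigma-\Sigma'\|_F^2.
$$
Hence $\mathrm{KL}\lesssim1/n$, while $\Lambda\lesssim kd^2\log(nkdB)$. In the white case, omit $\sigma$ and the $\mathbf L_c$ from the list. $\square$

## Proof of Theorem 3

The upper bounds follow from Theorem 2 and Corollary 1 with $M=M^*$. If $N$ is unbounded, let $n\to\infty$ and then $M\to\infty$, noting that $\kappa_M$ and $\kappa_M^0$ tend to one.

Two identical white components with weights $\epsilon$ and $1-\epsilon$ show that both minimax risks are at least $\epsilon$. We may therefore assume that $M=M^*$ is finite.

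Both remaining constructions adapt polynomial secret sharing [20]. Divide $[0,1]$ into equal cells of four knot intervals each. Cell $h$ supports one B-spline $x_h$, which is positive in its interior. We use curves $\sum_hW_hx_h$.

A background cluster has weight $1-\gamma$ and $W_h=n^2$ for all $h$. The other clusters, called *informative*, have coefficients of order at most $n$. We allocate a series to the background if $N=0$ or if its first reading exceeds $n^{3/2}$. When $N\ge1$, this test errs with probability tending to zero.

**White mixtures.** Let $\gamma=\min\{1,\epsilon/(2\kappa_*^0)\}$, and omit the background if $\gamma=1$. Take $q$ cells, indexed by the field $\mathbb F_q$, where $q>M$ is prime. Fix a shift $y\in\mathbb F_q^q$. There are $K=q^M$ equally likely informative clusters, indexed by the polynomials $p$ of degree below $M$. Their coefficients are
$$
W_h=A\cdot\big((p(h)+y_h)\bmod q\big).
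$$
Readings from $M$ distinct cells determine $p$ with probability tending to one as $A\to\infty$. The Bayes error is thus at most $\gamma\kappa_*^0+M^2/q+o(1)$. This is at most $\epsilon$ once $q$, then $A$, and then $n$ are large.

The values of a uniform $p$ at $M$ or fewer distinct points are independent and uniform. The law of $O$ therefore does not depend on $y$. If $y$ is drawn uniformly, the estimated rule is independent of $y$, so it suffices to consider a fixed rule $a$.

Let $P_p(l)$ be the probability that $a(O)=l$ in cluster $p$. Put $r_l=K^{-1}\sum_pP_p(l)$, which does not depend on $y$. Under an injection $\rho$, the accuracy on informative series is $K^{-1}\sum_pP_p(\rho(p))$. Labels with $r_l<q^{-1/2}/K$ contribute at most $q^{-1/2}$. By Cauchy–Schwarz and injectivity, the square of the remaining contribution is at most
$$
K^{-2}\sum_p\ \sum_{l:\,r_l\ge q^{-1/2}/K}P_p(l)^2/r_l.\tag{11}
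$$

Averaged over $y$, the quantity $K^{-1}\sum_pP_p(l)^2$ is the probability that two series from the same random cluster both receive label $l$. Given times that visit disjoint sets of cells, the two series are independent. This case contributes at most $r_l^2$. The series share a cell with probability at most $M^2/q$. Hence (11) has mean at most $K^{-1}+M^2q^{-1/2}$.

The mean accuracy therefore tends to zero as $q\to\infty$, and
$$
\liminf_n\mathcal R_n^0\ge\gamma\,(1-o_q(1)).
$$
This proves the white lower bound. If $N$ is constant, then $\gamma=1$. Since $\mathcal R_n\ge\mathcal R_n^0$, the last assertion of the theorem also follows.

**General mixtures.** We may assume $\kappa_*\le1/16$. Put $\gamma=\min\{1/2,\epsilon/(4\kappa_*)\}$, and let
$$
m_1=\lfloor(M-1)/2\rfloor,\qquad m_2=M-1-m_1.
$$
Divide each half $i=1,2$ of $[0,1]$ into cells $h=1,\dots,q$. For bits $(\beta_1,\beta_2)$, define a Gaussian component by
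$$
W_{i,h}=nP_i(h)+A\beta_ih^{m_i}.
$$
Here $P_1,P_2$ are independent real polynomials of degrees below $m_1,m_2$, with independent standard Gaussian coefficients. If $m_i=0$, then $P_i=0$. The mixture $\theta$ has informative clusters $(0,0)$ and $(1,1)$. The mixture $\theta'$ has $(0,1)$ and $(1,0)$. Each has weight $\gamma/2$.

Let $E_i$ be the event that half $i$ contains more than $m_i$ times. These two events are disjoint. Given $N=s$, neither occurs for at most $M-s$ values of a $\operatorname{Binomial}(s,1/2)$ variable. For $s\ge1$, each value has probability at most $s^{-1/2}$. Treating $s\ge M/2$ and $s<M/2$ separately gives
$$
\mathbb P(E_1^c\cap E_2^c)\le2\kappa_*.
$$
With $M$ times, each $E_i$ has probability at least $1/4$. Extending the $N$ times to $M$ times shows that $\mathbb P(E_i)\ge1/4-2\kappa_*\ge1/8$.

On $E_i$, suppose that the times lie in distinct cells. Divide the readings in half $i$ by their B-spline values, and take a divided difference of order $m_i$ in $h$. This removes $P_i$ and leaves $A\beta_i$ plus noise whose law does not depend on $A$ or $n$. Either bit identifies the informative cluster. Both Bayes errors are thus at most $2\gamma\kappa_*+M^2/q+o(1)$. This is at most $\epsilon$ for suitable fixed $q,A$ and large $n$.

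Outside $E_i$, the function $Ah^{m_i}$ agrees on the visited cells of half $i$ with a polynomial of degree below $m_i$. Its coefficients are bounded in terms of $A,q,M$. Flipping $\beta_i$ therefore amounts to shifting the coefficients of $P_i$ by $O(1/n)$, at a KL cost of $O(n^{-2})$.

For every $T$, at least one bit can be flipped in this way. Flipping either bit turns $\theta$ into $\theta'$, up to relabeling. By convexity, the two laws of $O$ have divergence $O(n^{-2})$. The laws of the two samples thus have total variation distance $o(1)$.

Given $E_i$ and an informative cluster, the law of $O$ is determined by the *type* $(i,\beta_i)$, up to $o(1)$ in total variation. Under either mixture, each type has probability at least $\gamma/16$. A rule with risk below $\gamma/48$ therefore gives each type the label of its cluster with probability above $2/3$.

Under $\theta$, the types $(1,0)$ and $(2,0)$ must then have the same majority label. Under $\theta'$, they must have different majority labels. Hence, for large $n$, every rule satisfies
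$$
R_\theta(a)+R_{\theta'}(a)\ge\gamma/48.
$$
Since the two sample laws are asymptotically indistinguishable, $\liminf_n\mathcal R_n\ge\gamma/96$. $\square$
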